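\documentclass[aps,pre,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Adv}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aut}{\mathrm{Aut}}

\begin{document}

\title{Does recognizing planted XORSAT formulas help to refute random SAT?\\
A reduction from adversarial to independent noise on random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an algorithm distinguishes, with vanishing error, random $K$-XORSAT formulas ($K\ge3$) from planted ones, at some constant ratio and some constant rate of independent noise. We prove that it can be made to tolerate adversarial noise, at the cost of more equations and of a factor $\exp(N^\gamma)$ in time. The new, randomized algorithm takes $N^{1+\delta}$ equations, where $\delta,\gamma>0$ are arbitrarily small. It rejects almost all formulas. On almost every hypergraph, it accepts \emph{every} formula in which all but a fraction $N^{-\delta}$ of the equations can be satisfied. For $K=3$ the same conclusion follows for satisfiable 3-SAT formulas with $N^{1+\delta}$ clauses. We also prove that if this 3-SAT task cannot be performed in quasi-polynomial time, then infinitely-often one-way functions exist.
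\end{abstract}

\maketitle

\section{Introduction}

Far above the satisfiability threshold a random formula has no solution, but no efficient way to make sure of this is known. Feige's hypothesis \cite{Fe02} asserts that, at any constant clause-to-variable ratio, no polynomial-time algorithm rejects most 3-SAT formulas while accepting all the satisfiable ones. The difficulty appears to persist at much larger ratios. With $N$ variables and $N^{1+\delta}$ clauses, $\delta<1/2$, the best known running time is $\exp(N^{1-2\delta+o(1)})$ \cite{RRS17}, and the sum-of-squares hierarchy does no better \cite{KMOW17}.

Altarelli, Monasson and Zamponi \cite{AMZ} argued that the word ``all'' is essential: at large ratios, \emph{most} satisfiable formulas resemble planted ones and are easy to recognize. That they are easy was proved in \cite{CKV07}. The method of \cite{AMZ} fails for XORSAT. That paper ends by asking for an algorithm that separates typical XORSAT formulas from nearly satisfiable ones, and by asking what such an algorithm would imply for Feige's hypothesis.

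For planted formulas with independent noise, Alekhnovich conjectured that no efficient algorithm exists \cite{Al03}. Known as sparse learning parity with noise, this is now a standard assumption in cryptography (see \cite{Ba26}). The second question therefore asks how two basic hardness assumptions are related. An algorithm that recognizes all nearly satisfiable formulas certainly recognizes planted ones. In the other direction there is an evident obstacle. An algorithm for planted formulas may rely on every statistical property of independent noise, whereas an adversary can inspect the hypergraph and place the wrong equations anywhere.

Here we overcome this obstacle for almost every hypergraph, at ratio $N^\delta$. We show that any algorithm for the planted problem with vanishing error, used as a black box, can be made to handle an arbitrary placement of a fraction $N^{-\delta}$ of wrong equations. The overhead is subexponential. A variant with quasi-polynomial overhead derives infinitely-often one-way functions from the hardness of 3-SAT with a random hypergraph and worst-case signs.

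The closest earlier result is the reduction from adversarial to independent noise for \emph{dense} parities, due to Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP09}. Like the worst-case reductions of \cite{BLVW19,AGNTV26}, it produces dense equations. Blanc and Valiant \cite{BV25} show in general that an adversary who sees the sample is no stronger than one who does not. They need a polynomially larger sample, and the resulting noise is still adversarial. Known reductions for sparse equations relate search to decision \cite{BSV19}, start from dense equations \cite{BBTV24}, or amplify the success probability \cite{AGL26}. To our knowledge none of them turns adversarial noise into independent noise.

The proof comes from statistical physics. We keep a small random part of the formula and relabel its variables. The wrong equations then behave like a dilute gas of trees, whatever the adversary did. This gas is described by few activities, and its effect can be cancelled exactly by adding further, suitably correlated, noise. We use the orthogonal expansion of random graph functionals \cite{Ja94}, the cluster expansion \cite{KP86}, and the algorithmic form of the latter \cite{Ba16,HPR20}.

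\section{Definitions and results}

Fix $K\ge3$. A \emph{scope} is an ordered $K$-tuple $a$ of distinct elements of $[N]$. The \emph{hypergraph} of a formula is the list of its $M$ scopes. A random hypergraph consists of $M$ independent uniform scopes. A SAT formula attaches $K$ signs to each scope. A XORSAT formula attaches a bit $b_a$, which stands for the equation $x(a):=x_{a_1}+\dots+x_{a_K}=b_a$ modulo 2. A formula is \emph{$\epsilon$-satisfiable} if some assignment violates at most $\epsilon M$ constraints. We use two distributions.
\begin{itemize}
\item In $\PP_{unif}$ the hypergraph is random and the signs or bits are uniform.
\item In $\PP_{plant}(\beta_0,\eta)$ the hypergraph is random with $\lfloor\beta_0N\rfloor$ scopes, and $x$ is uniform. Each bit $b_a$ differs from $x(a)$ independently with probability $\eta$.
\end{itemize}
All algorithms may be randomized, and all fixed parameters are rational. A \emph{distinguisher} accepts $\PP_{plant}(\beta_0,\eta)$ with probability $1-o(1)$, and accepts $\PP_{unif}$, at the same size, with probability $o(1)$.

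A \emph{recognizer} for a class of formulas with $M$ constraints must do more. For some constant $c>0$ and all large $N$:
\begin{enumerate}
\item it rejects $\PP_{unif}$ with probability $1-o(1)$;
\item for all but a fraction $\exp(-N^c)$ of the hypergraphs, it accepts \emph{every} formula of the class on that hypergraph, with probability at least $1-\exp(-N^c)$ over its own coins.
\end{enumerate}

\begin{theorem}\label{th1}
Let $K\ge3$, $0<\delta<1$, $\gamma>0$ and $N^{1+\delta}\le M\le N^K$. Suppose that, for some constants $\beta_0>0$ and $0<\eta<1/2$, there is a distinguisher for $K$-XORSAT running in time $\mathcal T(N)$. Then the $N^{-\delta}$-satisfiable $K$-XORSAT formulas with $M$ equations have a recognizer running in time $\mathcal T(N)\exp(N^\gamma)$.
\end{theorem}

An \emph{infinitely-often one-way function} is a polynomial-time function that every polynomial-time algorithm inverts with only negligible probability, on infinitely many input lengths. Quasi-polynomial time means $\exp((\log N)^{O(1)})$.

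\begin{theorem}\label{th2}
Let $K,\delta,M$ be as in Theorem \ref{th1}. If infinitely-often one-way functions do not exist, then the same class has a recognizer running in quasi-polynomial time.
\end{theorem}

\begin{theorem}\label{th3}
Under their respective assumptions, the conclusions of Theorems \ref{th1} and \ref{th2} also hold for the satisfiable $K$-SAT formulas with $M$ clauses, where $N^{(K-1)/2+\delta}\le M\le N^K$. In particular they hold for 3-SAT with $N^{1+\delta}$ clauses.
\end{theorem}

Thus, if for some $\delta,\gamma>0$ satisfiable 3-SAT formulas with $N^{1+\delta}$ clauses have no recognizer running in time $\exp(N^\gamma)$, then planted 3-XORSAT has no polynomial-time distinguisher at any constant ratio and any constant noise rate.

The premise of this statement is stronger than Feige's original hypothesis. The ratio is $N^\delta$, the time bound is superpolynomial, and a recognizer may fail on rare hypergraphs. Its hard instances, however, are worst-case in the signs. It does not assume that anyone can generate them efficiently.

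\section{Statistical physics analysis of adversarial noise}

\subsection{Diluting a formula}

Fix $\beta>0$ and $0<\eta<1/2$, and define $\eta_1<1/2$ by $(1-2\eta_1)^2=1-2\eta$. From now on $C,c$ denote positive constants that depend only on $K,\beta,\eta$. We may take $\gamma$ as small as we wish in terms of $K,\beta,\eta,\delta$, and $N$ is large. Set
\beq
\begin{gathered}
\alpha=N^{\delta/3},\quad p=\alpha N^{1-K},\quad q=\beta/\alpha,\quad \mu=pq,\quad D=\lfloor N/\alpha\rfloor,\\
\kappa=\alpha^{-1/10},\quad \rho=N^{-\gamma},\quad \lambda=\kappa/\rho,\quad s_0=\lfloor\gamma^3\log N\rfloor .
\end{gathered}
\eeq
Every quantity $C^{s_0}$ that occurs below is at most $\rho^{-1/4}$. Also $\lambda/\rho\le\sqrt\kappa$.

A \emph{pool} is a set $A$ of scopes. The Bernoulli law includes each scope in $A$ independently with probability $p$. An \emph{adversary} is a measure $\Adv$ on pairs $(A,E)$ such that:
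\begin{itemize}
\item $E\subset A$ and $|E|\le D$;
\item $\Adv$ is invariant under permutations of $[N]$;
\item the marginal of $A$ is bounded above by the Bernoulli law.
\end{itemize}
The set $E$ represents the wrong equations. The total mass of $\Adv$ may be less than one, so restricting an adversary to an invariant event gives another adversary. All our estimates are uniform in $\Adv$.

Given $(A,E)$, keep each scope of $A$ independently with probability $q$, and call the result $H$. For $a\in H$ let $y_a$ be the bit $\one\{a\in E\}$, flipped independently with probability $\eta_1$. We call the resulting measure $\PP_{adv}$.

The reference law $\mathbb U$ includes each scope in $H$ with probability $\mu$, and draws $y$ from the product Bernoulli law $P_{\eta_1}$. Under $\PP_{adv}$ the marginal of $H$ is bounded above by its marginal under $\mathbb U$.

\subsection{Expansion in diagrams}

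Write $A_a,E_a,H_a$ for the indicators of the three sets, and define
\[
w^R_a=\frac{A_a}{p}-1,\qquad w^S_a=\frac{E_a}{p},\qquad
\xi_a=\frac{H_a-\mu}{1-\mu},\qquad \psi_a=H_a\,h(y_a),
\]
where $h(1)=(1-2\eta_1)/\eta_1$ and $h(0)=-(1-2\eta_1)/(1-\eta_1)$. Given $(A,E)$, the density of $(H,y)$ with respect to $\mathbb U$ is
\beq\label{product}
\prod_a\big(1+w^R_a\xi_a+w^S_a\psi_a\big).
\eeq
Indeed, the factor equals $(1-qA_a)/(1-\mu)$ if $a\notin H$, and $(A_a+E_ah(y_a))/p$ if $a\in H$.

A \emph{diagram} $T=(R,S)$ is a pair of disjoint sets of scopes, called its edges. It has $s=|T|=|R|+|S|$ edges and $v=v(T)$ vertices. Put $\Psi_T=\prod_{a\in R}\xi_a\prod_{a\in S}\psi_a$. These functions are orthogonal under $\mathbb U$, and
\beq\label{psibound}
\Ex_{\mathbb U}\Psi_T^2\le(C\mu)^s,\qquad
|\Psi_T|\le C^s\pi_H(T),\qquad \pi_H(T):=\prod_{a\in R\cup S}(H_a+\mu).
\eeq

For a map $\varphi$ from the vertices of $T$ to $[N]$, let
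\[
w(T,\varphi)=\prod_{a\in R}w^R_{\varphi(a)}\prod_{a\in S}w^S_{\varphi(a)} ,
\]
where a tuple with a repeated entry has weight zero. Let $t(T)$ be the average of $w(T,\varphi)$ over the $(N)_v=N!/(N-v)!$ injective maps. By permutation invariance, the density of $(H,y)$ under $\PP_{adv}$ is
\[
L=\sum_Tc_T\Psi_T,\qquad c_T=\int t(T)\,d\Adv=\int w(T,\mathrm{id})\,d\Adv .
\]

Let $G$ be a Gamma variable of shape $N+1$, and set $Y=N/G$. For $v\le N$ put
\[
m_v=(N)_v\,\Ex\big[G^{-v}\one\{Y\le2\}\big].
\]
This is the probability that a Gamma variable of shape $N+1-v$ is at least $N/2$. Hence $0\le m_v\le1$, and $m_v\ge1-e^{-cN}$ for $v\le N/4$. Define
\[
L'=\sum_T m_{v(T)}\,c_T\Psi_T ,
\]
where the sum is restricted to diagrams whose connected components each have at most $D$ edges.

\begin{lemma}\label{trunc}
For every adversary, $\Ex_{\mathbb U}|L-L'|\le e^{-D}$.
\end{lemma}

\begin{proof}
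Fix $S$. Let $f_S(A)\in[0,1]$ be the density, with respect to the Bernoulli law, of the marginal of $A$ under $\Adv$ restricted to $\{S\subset E\}$. Then $c_{(R,S)}$ is the Bernoulli expectation of $f_S\prod_{a\in R}w^R_a$, conditional on $S\subset A$. The $w^R_a$ are independent and centered, with variance at most $1/p$. Bessel's inequality gives
\[
\sum_Rp^{|R|}c_{(R,S)}^2\le\Ex[f_S^2\mid S\subset A]\le p^{-|S|}\Adv(S\subset E).
\]
Multiplying by $p^{|S|}$ and summing over $S$, we get $\sum_Tp^{|T|}c_T^2\le2^D$. Now treat $|T|>D$ and $|T|\le D$ separately. Orthogonality and (\ref{psibound}) give
\[
\Ex_{\mathbb U}(L-L')^2\le2^D\big[(Cq)^D+e^{-cN}\big]\le e^{-2D}.\qedhere
\]
\end{proof}

\subsection{Removing the exclusion between components}

Because of injectivity, $t(T)$ is not a product over the components of $T$. We restore the product form with random complex weights, in the spirit of unbiased estimators of the permanent \cite{Gl10}.

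Let $z_1,\dots,z_N$ be independent copies of $3e^{i\vartheta}$, also independent of $Y$, where $\vartheta$ has density $(1+\frac23\cos\vartheta)/2\pi$. Then $\Ex z_u=1$, and $\Ex z_u^n=0$ for all $n\ge2$. For $\zeta\in\mathbb C^N$ define
\beq
\tau(T)=N^{-v}\sum_\varphi w(T,\varphi)\prod_{u\text{ vertex of }T}\zeta_{\varphi(u)} ,
\eeq
where the sum is over \emph{all} maps. Define $\tau^{inj}(T)$ by the same sum restricted to injective maps.

Take $\zeta=Yz$. Averaging over $z$ eliminates every map that uses a label twice. So if $T$ is the vertex-disjoint union of $T_0,T_1,\dots,T_n$, then
\beq\label{factor}
m_{v(T)}\,t(T)=\Ex_{Y,z}\Big[\one\{Y\le2\}\,\tau^{inj}(T_0)\prod_{i=1}^n\tau(T_i)\Big].
\eeq
On the event $Y\le2$ we have $|\zeta_u|\le6$.

The \emph{excess} of a connected diagram is $r=(K-1)s+1-v\ge0$. A \emph{tree} is a connected diagram of excess zero. Every connected diagram has an \emph{unfolding}: a rooted tree with $s$ edges from which it is recovered by $r$ identifications of vertices. To obtain one, take a spanning tree of the vertex-edge incidence graph and redirect each remaining incidence to a new leaf.

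Put $\ell=\lceil45/\delta\rceil$, so that $\kappa^\ell\le N^{-3/2}$. Let $j$ be the largest number of edge-disjoint paths of $\ell$ edges in the unfolding that descend away from the root. Fix one unfolding for each connected diagram with $1\le s\le D$. Call the diagram
\begin{itemize}
\item a \emph{small tree} if $r=0$ and $s\le s_0$;
\item \emph{long} if it is not a small tree and $j\ge4r+4$;
\item \emph{residual} otherwise.
\end{itemize}
A diagram is \emph{plain} if $S=\emptyset$. The next two lemmas are proved in Appendices \ref{app:pool} and \ref{app:count}.

\begin{lemma}\label{pool}
With probability $1-o(1)$ a Bernoulli pool is \emph{good}, in the following sense. For every $E\subset A$ with $|E|\le D$, and on the whole polydisc $|\zeta_u|\le6$:
\begin{itemize}
\item[(a)] for every tree, $|\tau(T)|\le\kappa C^s$, and $\tau(T)$ is $\kappa C^sN^{-1/2}$-Lipschitz in $\zeta$ for the Euclidean norm;
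\item[(b)] for every connected diagram and every unfolding, $|\tau(T)|\le C^sN^{2r-j}$;
\item[(c)] for every plain small tree, $|t(T)|\le\kappa N^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{count}
For every constant $B>0$,
\[
\sum_{T\ \mathrm{long}}(B\mu)^sN^{2r-j}=o(1),\qquad
\sum_{T\ \mathrm{residual}}(B\mu)^s=O(1).
\]
\end{lemma}

\subsection{The gas of small trees}

We use the theorem of Koteck\'y and Preiss \cite{KP86} in the following form. Consider finitely many polymers $P$, each with a complex weight $w(P)$ and a nonempty support $V(P)$. The partition function of a family of polymers is the sum of $\prod w(P)$ over its subfamilies with pairwise disjoint supports. Suppose that $\Lambda\ge1$ and that, for every site $u$,
\beq\label{KP1}
\sum_{P:\,u\in V(P)}|w(P)|\,(\Lambda e^{1/2})^{|V(P)|}\le\tfrac12 .
\eeq
Then the partition function of every subfamily is nonzero. Its logarithm is the sum of terms $\phi(\mathcal C)$ over the clusters $\mathcal C$ in that subfamily, a cluster being a set of polymers connected by overlaps. Moreover
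\beq\label{KP2}
\sum_{\mathcal C\text{ covering }u}|\phi(\mathcal C)|\,\Lambda^{\|\mathcal C\|}\le\tfrac12,
\qquad \|\mathcal C\|=\sum_{P\in\mathcal C}|V(P)| .
\eeq
The term $\phi(\mathcal C)$ is the alternating sum of the logarithms of the partition functions of the subsets of $\mathcal C$. It is analytic in the weights, and real when they are real.

The \emph{type} of a diagram is its class under relabelling of the vertices. The incidence graph of a tree has $Ks$ links, each labelled by a position in $[K]$. Hence there are at most $C^s$ types of trees with $s$ edges, rooted or not. In particular the number $d$ of types of small trees is at most $C^{s_0}$.

For a vector $\theta\in\mathbb C^d$ of activities, let $Z_\theta(H,y)$ be the partition function of the small trees. Here a tree $T$ is supported on its vertices and has weight $\theta_{\mathrm{type}(T)}\Psi_T$. Norms on $\mathbb C^d$ are maximum norms.

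Call $H$ \emph{regular} if $|H|\le2\beta N$ and
\beq\label{regular}
\max_u\sum_{\text{small trees }T\ni u}\pi_H(T)\le\rho^{-1/2},\qquad
\sum_{\text{plain small types}}\ \Big|\sum_{T\text{ of that type}}\Psi_T\Big|\le\frac{\sqrt N}{\rho}.
\eeq
Regularity can be checked by enumeration in quasi-polynomial time. Under $\mathbb U$ it holds with probability $1-o(1)$ (Appendix \ref{app:count}).

For regular $H$ and $\|\theta\|\le\rho$, condition (\ref{KP1}) holds with $\Lambda=\Lambda_0:=2e^2/\eta_1$, because its left side is at most $C^{s_0}\rho^{1/2}$. By (\ref{KP2}), $|\log Z_\theta|\le N$. For the same reason, forbidding the trees that meet a given set of $v$ vertices multiplies $|Z_\theta|$ by at most $e^v$.

Let $\Theta$ be the set of vectors in $(N^{-1}\mathbb Z)^d$ that have norm at most $\lambda$ and vanish on plain types. Then $|\Theta|\le\exp(N^{\gamma/2})$. For $\theta\in\Theta$ and regular $H$, put
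\beq
Q_\theta(y\mid H)=P_{\eta_1}(y)\,Z_\theta(H,y).
\eeq
This is positive. It sums to one because every $\psi_a$ has mean zero given $H$.

\begin{lemma}\label{stable}
Let $H$ be regular, $\theta\in\Theta$, $\tau\in\mathbb C^d$ with $\|\tau\|\le\lambda$, and $\sigma=\|\tau-\theta\|$. For every function $g$ with values in $[0,1]$,
\[
\sum_yP_{\eta_1}(y)\,|Z_\tau(H,y)|\,g(y)\le e^{1+CN\sigma^2/\rho^2}\Big(\sum_yQ_\theta(y\mid H)g(y)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The function $F=\log Z$ is analytic and bounded by $N$ on the polydisc of radius $\rho$. Cauchy's estimate along a complex line gives, for $\|\Delta\|\le\rho/4$,
\[
|F(\theta+\Delta)-F(\theta)-\nabla F(\theta)\cdot\Delta|\le8N\|\Delta\|^2/\rho^2 .
\]
The gradient at $\theta$ is real. With $\theta'=\theta+2\,\mathrm{Re}(\tau-\theta)$, it follows that
\[
|Z_\tau|^2/Z_\theta\le e^{CN\sigma^2/\rho^2}Z_{\theta'} .
\]
The average $\sum_yP_{\eta_1}(y)Z_{\theta'}$ is the partition function of the plain small trees alone, whose activities are at most $2\sigma$ in modulus. Apply the same Taylor estimate at the origin, and use the second condition in (\ref{regular}). The logarithm of this average is then at most
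\[
2\sigma\sqrt N/\rho+32N\sigma^2/\rho^2\le1+33N\sigma^2/\rho^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Every adversary is described by few activities}

Let $A$ be good. Lemma \ref{pool}(a) and the identity $\Ex_z\tau(T)=Y^v(N)_vN^{-v}t(T)$, taken at $Y=1$, give $|t(T)|\le\kappa C^s\le\lambda$ for every small tree. Define $\theta(A,E)\in\Theta$ by rounding $t(T)$ towards zero on each type that is not plain. This vector is invariant under permutations of the variables.

\begin{prop}
Let $g_\theta(H,y)\in[0,1]$, $\theta\in\Theta$, be functions such that
\[
\max_{\theta\in\Theta}\sum_yQ_\theta(y\mid H)\,g_\theta(H,y)\longrightarrow0
\]
in probability over $H\sim\mathbb U$. Then $\int g_{\theta(A,E)}(H,y)\,d\PP_{adv}\to0$, uniformly over adversaries supported on good pools.
\end{prop}

\begin{proof}
\emph{Fluctuations of the activities.} Fix $(A,E)$. Let $\tau$ be the vector of the values $\tau(T)$ on small types, at $\zeta=Yz$, and put $\sigma=\|\tau-\theta(A,E)\|$. For $Y\le2$ we have $\|\tau\|\le\lambda$.

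The density of $\vartheta$ is bounded below, so $z_u$ is a Lipschitz function of a standard Gaussian variable. Gaussian concentration and Lemma \ref{pool}(a) then apply. Given $Y\le2$, each coordinate of $\tau$ has sub-Gaussian fluctuations of scale $\lambda/\sqrt N$ about its mean $Y^v(N)_vN^{-v}t(T)$.

That mean is within $\lambda(|Y-1|+N^{-1/2})$ of the corresponding coordinate of $\theta(A,E)$. For plain types this follows from Lemma \ref{pool}(c). For the other types it follows from $|t(T)|\le\kappa C^s$. Finally, the Gamma tail bound gives $\Pr(|Y-1|>\epsilon,\,Y\le2)\le Ce^{-cN\epsilon^2}$. Altogether,
\[
\Pr\big(Y\le2,\ \sigma>n\lambda/\sqrt N\big)\le Cd\,e^{-cn^2}\qquad(n\ge0).
\]
Since $\lambda^2/\rho^2\le\kappa$ and $\kappa\log d\to0$, we conclude that
\beq\label{expmoment}
\Ex_{Y,z}\big[\one\{Y\le2\}\,e^{CN\sigma^2/\rho^2}\big]=O(1).
\eeq

\emph{Summing the diagrams.} Let $L_\theta,L'_\theta$ be the functions $L,L'$ for the adversary restricted to $\{\theta(A,E)=\theta\}$. By Lemma \ref{trunc}, replacing every $L_\theta$ by $L'_\theta$ costs at most $|\Theta|e^{-D}=o(1)$ in total $L^1(\mathbb U)$ norm.

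Let $H$ be regular. In each term of $L'_\theta$ apply (\ref{factor}), with $T_0$ the union of the residual components and $T_1,\dots,T_n$ the other components. Sum first over the small trees. This gives $Z_\tau$ with the vertices of the long and residual components forbidden. By Lemma \ref{pool}(b), for fixed $(A,E,Y,z)$ the whole sum has modulus at most
\beq\label{split}
|Z_\tau(H,y)|\ \exp\Big(\sum_{T\text{ long}}C^sN^{2r-j}\pi_H(T)\Big)\ \sum_{T_0}C^{|T_0|}\,\bar t(T_0)\,\pi_H(T_0).
\eeq
Here $\bar t(T_0)$ is the average of $|w(T_0,\varphi)|$ over injective maps, and $T_0$ ranges over vertex-disjoint unions of residual diagrams.

Only the first factor in (\ref{split}) depends on $y,Y,z$. It is controlled by Lemma \ref{stable} and (\ref{expmoment}). For the last factor, both $|w^R_a|$ and $|w^S_a|$ are at most $1+A_a/p$, so $\int\bar t(T_0)\,d\Adv\le2^{|T_0|}$. Summing over $\theta$, we obtain
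\[
\sum_{\theta,y}P_{\eta_1}(y)\,|L'_\theta|\,g_\theta\le
O(1)\,e^{X(H)}\max_\theta\Big(\sum_yQ_\theta(y\mid H)\,g_\theta\Big)^{1/2},
\]
where
\[
X(H)=\sum_{T\text{ long}}C^sN^{2r-j}\pi_H(T)+\sum_{T\text{ residual}}C^s\pi_H(T).
\]
Since $\Ex_{\mathbb U}\pi_H(T)=(2\mu)^s$, Lemma \ref{count} gives $\Ex_{\mathbb U}X=O(1)$.

It follows that $\sum_{\theta,y}P_{\eta_1}(y)L_\theta g_\theta$ tends to zero in probability over $H$. This quantity is at most one. Its expectation, which is the integral in the statement, therefore tends to zero.
\end{proof}

\section{From $\PP_{adv}$ to $\PP_{plant}$}

\subsection{Noise that can be cancelled}

Let $H$ be regular. An \emph{interaction} is a function $u$ on the nonempty subsets of $H$, with norm
\[
\|u\|=\max_{a\in H}\sum_{I\ni a}|u(I)|\,\Lambda_0^{|I|}.
\]
For $S\subset H$ write $\chi_S(y)=\prod_{a\in S}(-1)^{y_a}$. For real $u$ and $\nu\in\{\eta_1,\eta\}$, define a signed measure $\Pi_{\nu,u}$ on $\{0,1\}^H$ by its Fourier transform,
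\beq\label{fourier}
\sum_y\Pi_{\nu,u}(y)\chi_S(y)=(1-2\nu)^{|S|}\exp\sum_{\emptyset\ne I\subset S}u(I).
\eeq
Thus $\Pi_{\nu,0}=P_\nu$ is independent noise. Adding two independent noise vectors modulo 2 multiplies their Fourier transforms, so
\beq\label{group}
\Pi_{\eta_1,u}*\Pi_{\eta_1,u'}=\Pi_{\eta,u+u'} .
\eeq
The following lemma is proved in Appendix \ref{app:noise}.

\begin{lemma}\label{noise}
Let $u,u'$ be real interactions of norm at most $1/2$.
\begin{itemize}
\item[(a)] $\Pi_{\nu,u}$ is a probability distribution.
\item[(b)] $\|\Pi_{\nu,u}-\Pi_{\nu,u'}\|_1\le|H|\,\|u-u'\|$.
\item[(c)] Given $u(I)$ to accuracy $\exp(-\log^2N)$ for all $|I|\le3\log N$, one can sample $\Pi_{\nu,u}$ in quasi-polynomial time, with error $o(1)$ in total variation.
\end{itemize}
\end{lemma}

The laws $Q_\theta$ belong to this family. Under $P_{\eta_1}$, the mean of $h(y_a)$ is zero and the mean of $h(y_a)(-1)^{y_a}$ is $-2(1-2\eta_1)$. So the Fourier coefficient of $Q_\theta$ at $S$ equals $(1-2\eta_1)^{|S|}$ times $Z_\theta$ evaluated at $\psi_a=-2\cdot\one\{a\in S\}$.

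Condition (\ref{KP1}) still holds with $\psi_a=-2H_a$. For these weights, let $u_\theta(I)$ be the sum of $\phi(\mathcal C)$ over the clusters in which the edges carrying a factor $\psi$ form exactly the set $I$. Such a cluster has $\|\mathcal C\|\ge|I|$. By (\ref{KP2}),
\beq\label{QPi}
Q_\theta(\,\cdot\mid H)=\Pi_{\eta_1,u_\theta},\qquad \|u_\theta\|\le\tfrac12 .
\eeq
The definition of $u_\theta$ and the norm bound extend to all complex $\theta$ that vanish on plain types and satisfy $\|\theta\|\le\rho$. On this polydisc $u_\theta$ is analytic, and $u_0=0$. Enumerating the clusters with $\|\mathcal C\|\le\log^2N$ computes $u_\theta$ to the accuracy required in Lemma \ref{noise}(c), in quasi-polynomial time.

\subsection{Guessing the activities: proof of Theorem \ref{th1}}\label{sec:guess}

Take $\beta=2\beta_0$. For $\theta\in\Theta$ we define a \emph{trial} on a pool $A$ with right-hand sides $b$.
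\begin{enumerate}
\item Relabel the variables by a uniform permutation. Keep each equation with probability $q$, obtaining $H$. Reject if $H$ is not regular.
\item Flip each right-hand side independently with probability $\eta_1$.
\item Add an independent noise vector of law $\Pi_{\eta_1,-u_\theta}$.
\item Draw a uniform assignment $x'$, and add $x'(a)$ to each right-hand side.
\item Run the distinguisher on $\lfloor\beta_0N\rfloor$ of these equations, chosen at random and in random order. Reject if there are too few.
\end{enumerate}
Let $\mathrm{acc}_\theta(A,b)$ be the probability that the trial accepts.

The recognizer cuts its input into $J=\lfloor M/\lceil2\alpha N\rceil\rfloor\ge N^{2\delta/3}/4$ blocks of $\lceil2\alpha N\rceil$ equations. For each block it draws $n$ from the binomial law with parameters $(N)_K$ and $p$. The first $n$ distinct scopes of the block form a pool, each with the right-hand side of its first occurrence. If there are too few distinct scopes, the block is skipped. For a random block this has probability $o(1)$, and the law of the pool is bounded above by the Bernoulli law.

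By repeated trials, the recognizer estimates every $\mathrm{acc}_\theta$ on every pool to within $1/20$, with total failure probability at most $e^{-N}$. It accepts if some estimate exceeds $3/5$. The running time is at most $\mathcal T(N)\exp(N^\gamma)$.

\emph{Uniform formulas.} Take a Bernoulli pool with uniform right-hand sides. The input of step 5 is then within $o(1)$ of $\PP_{unif}$, so a trial accepts with probability $o(1)$, uniformly in $\theta$.

Suppose that the event $\{\mathrm{acc}_\theta>1/2\}$ has probability $e^{-k}$, and condition on it. The conditional law has relative entropy $k$ with respect to a product law, with one coordinate for each scope. By Shearer's inequality, keeping each coordinate with probability $q$ leaves relative entropy at most $qk$. By Pinsker's inequality, a trial now accepts with probability at most $o(1)+\sqrt{qk/2}$. It also accepts with probability more than $1/2$, so $k\ge1/(8q)$. Since $J|\Theta|e^{-1/(8q)}\to0$, the recognizer rejects $\PP_{unif}$ with probability $1-o(1)$.

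\emph{Nearly satisfiable formulas.} Suppose that $b_a=x(a)+E_a$ on a pool. Because of step 4, $\mathrm{acc}_\theta$ depends only on $(A,E)$. After step 2 the noise vector is $y$. Let $g_\theta(H,y)$ be the probability of rejection from that point on.

By (\ref{group}) and (\ref{QPi}), if $y$ has law $Q_\theta$ then step 3 makes the total noise exactly $P_\eta$. Up to the sampling error, $\sum_yQ_\theta g_\theta$ is therefore the probability that step 5 rejects a planted formula on $H$. This does not depend on $\theta$, and its average over $H$ is $o(1)$. So the Proposition applies.

For each possible hypergraph of a block, choose a worst set of at most $D$ wrong equations. Worst means that it maximizes the probability, over $n$, that the block is skipped or that $\max_\theta\mathrm{acc}_\theta<2/3$. Call the hypergraph \emph{bad} if this probability exceeds $1/2$.

A random block with these wrong equations, relabelled and restricted to good pools, defines an adversary. By Lemma \ref{pool}, the Proposition and Markov's inequality, a random block is bad with probability $o(1)$. The blocks are independent. So, except for a fraction $2^Jo(1)^{J/4}\le e^{-J}$ of the hypergraphs, fewer than $J/4$ blocks are bad.

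Now take any $N^{-\delta}$-satisfiable formula on such a hypergraph. At least half of its blocks contain at most $2N^{-\delta}M/J\le8N/\alpha^2\le D$ wrong equations. At least $J/4$ of these blocks are not bad. Each of them, independently, has $\max_\theta\mathrm{acc}_\theta\ge2/3$ with probability at least $1/2$. The recognizer therefore accepts with probability at least $1-2^{-J/4}-e^{-N}$. \qed

\subsection{Masking the activities: proof of Theorem \ref{th2}}

The factor $\exp(N^\gamma)$ comes from trying every $\theta$. We now avoid this by adding a random interaction whose spread hides $u_\theta$. Take $\beta=40$ and $\eta=1/10$.

For regular $H$, write the Taylor series
\[
u_\theta=\sum_{|\mathbf n|\ge1}(\theta/\rho)^{\mathbf n}\,U_{\mathbf n},
\]
indexed by multi-indices $\mathbf n$. Cauchy's estimates give $\|U_{\mathbf n}\|\le1/2$. For $\theta\in\Theta$ we have $\|\theta\|/\rho\le\sqrt\kappa$. So, by Cauchy's estimate along the line through $\theta$, the terms of degree above $n_0=\lceil120/\delta\rceil$ sum to an interaction of norm at most $\kappa^{n_0/2}\le N^{-2}$.

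The number of multi-indices with $1\le|\mathbf n|\le n_0$ is $d'\le(d+1)^{n_0}$. Each corresponding value $U_{\mathbf n}(I)$ involves at most $n_0$ small trees at a time, and can be computed in quasi-polynomial time. Choose $\gamma$ so small that $d'^{\,2}\sqrt\kappa\,\log N\to0$.

Draw independent coefficients $\omega_{\mathbf n}$, uniform in $[-1/(d'\log N),\,1/(d'\log N)]$, and set
\[
u^\omega=\sum_{1\le|\mathbf n|\le n_0}\omega_{\mathbf n}U_{\mathbf n}.
\]
Then $\|u^\omega\|=o(1)$. Up to an interaction of norm $N^{-2}$, adding $u_\theta$ shifts each $\omega_{\mathbf n}$ by at most $\sqrt\kappa$. This shift changes the law of $\omega$ by at most $d'^{\,2}\sqrt\kappa\log N$ in total variation. By (\ref{group}) and Lemma \ref{noise}(b),
\beq\label{mask}
\big\|\,Q_\theta*\Ex_\omega\Pi_{\eta_1,u^\omega}-\Ex_\omega\Pi_{\eta,u^\omega}\big\|_1=o(1),
\eeq
uniformly in $\theta\in\Theta$ and in regular $H$.

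Define $\PP_*$ as follows. Draw $H$ from $\mathbb U$, giving up if it is not regular. Plant a uniform assignment, with noise of law $\Ex_\omega\Pi_{\eta,u^\omega}$. This distribution does not depend on any adversary. It can be sampled in quasi-polynomial time with error $o(1)$.

Given $H$ and $\omega$, equation (\ref{fourier}) shows that each $(-1)^{y_a}$ has mean $1-2\eta+o(1)$. It also bounds the covariance for $a\neq a'$ by $C|u^\omega(\{a,a'\})|$, which is summable over $a'$. By Chebyshev's inequality, the fraction of wrong equations is $\eta+o(1)$ with probability $1-o(1)$.

Let $\Phi$ map the sampler's coins to its formula, provided that the formula has at least $20N$ equations and the planted assignment violates at most a quarter of them. Otherwise $\Phi$ returns a failure symbol. Pad the coins to a quasi-polynomial length $n(N)$, so that $\Phi$ runs in time polynomial in its input length.

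Assume that infinitely-often one-way functions do not exist. By Yao's amplification theorem \cite{Yao82}, $\Phi$ can then be inverted in time polynomial in $n$, with probability at least $1-1/n$, for all large $n$. Consider the test that accepts a formula when this inverter finds a preimage of it. It accepts $\PP_*$ with probability $1-o(1)$. With uniform right-hand sides, a formula has a preimage with probability at most $2^Ne^{-20N/8}=o(1)$, by Hoeffding's inequality.

Modify the trial of Section \ref{sec:guess} in two places. In step 3, draw a fresh $\omega$ and add noise of law $\Pi_{\eta_1,u^\omega}$. In step 5, apply the new test to all the equations. The trial no longer depends on $\theta$, and (\ref{mask}) verifies the hypothesis of the Proposition. The rest of that section applies unchanged, and the running time is now quasi-polynomial. \qed

\section{Consequences for SAT}

We prove Theorem \ref{th3} by Feige's XOR principle \cite{Fe02}. For an assignment $x$ and $I\subset[K]$, let $B_I(x)$ be the average over the clauses of $(-1)^{n_I}$, where $n_I$ is the number of true literals in the positions $I$. The fraction of clauses violated by $x$ is
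\[
2^{-K}\sum_{I\subset[K]}B_I(x).
\]

We use the known strong refutation algorithms for XORSAT \cite{AOW15,GKM22}. For $k\ge2$ and $\delta>0$ there are $\delta'>0$ and a polynomial-time algorithm with the following property. Given at least $N^{k/2+\delta}$ random equations of arity $k$, it certifies, with probability $1-o(1)$, that no assignment satisfies more than a fraction $\frac12+N^{-\delta'}$ of them. For $k=1$ and at least $N^{1+\delta}$ equations, counting the two signs of each variable does the same.

Apply these algorithms to every nonempty proper subset $I$ of $[K]$, once for each of the two parities. If any certificate is not obtained, accept the formula. Under $\PP_{unif}$ this happens with probability $o(1)$.

Otherwise $|B_I(x)|\le2N^{-\delta'}$ for all such $I$ and all $x$. Every solution $x$ then satisfies
\[
\frac{1+B_{[K]}(x)}{2}\le2^KN^{-\delta'} .
\]
The left side is the fraction of clauses with an even number of true literals.

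Replace each clause by the equation stating that it has an odd number of true literals. This preserves the hypergraph and maps $\PP_{unif}$ to $\PP_{unif}$. It maps every satisfiable formula that passed the certification to an $N^{-\delta''}$-satisfiable XORSAT formula, for any fixed $0<\delta''<\min(\delta,\delta')$. It remains to run the recognizer of Theorem \ref{th1} or \ref{th2} with parameter $\delta''$. \qed

\section{Conclusions}

For SAT, recognizing most satisfiable formulas at a large ratio is easy, while recognizing all of them is believed to be hard. For XORSAT the corresponding tasks are much closer. An algorithm for planted formulas at constant ratio yields, with subexponential overhead, one that handles every placement of a fraction $N^{-\delta}$ of wrong equations on almost every hypergraph of ratio $N^\delta$. For $K=3$ it also handles every satisfiable choice of signs in 3-SAT on almost every such hypergraph.

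This gives a partial answer to the closing question of \cite{AMZ}. Three points remain open.
\begin{itemize}
\item We do not reach a constant ratio or a constant fraction of adversarial errors. The estimates on diagrams with many cycles use the fact that $\alpha$ is a power of $N$.
\item We do not know whether the overhead can be made polynomial.
\item We cannot tell efficiently whether a hypergraph is one of the rare ones on which the recognizer may fail. An efficient certificate that it is not, available for most hypergraphs, would turn the recognizer into a randomized refutation algorithm in Feige's sense.
\end{itemize}

\appendix

\section{Good pools}\label{app:pool}

We prove Lemma \ref{pool}. Below, $w$ stands for either $w^R$ or $w^S$.

\emph{Degrees.} By Chernoff's bound, with probability $1-o(1)$ each variable occurs in each position in at most $2\alpha$ scopes of $A$. Then, for every variable $u$ and position $i$,
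\beq\label{row}
N^{1-K}\sum_{a:\,a_i=u}|w_a|\le3 .
\eeq

\emph{Operator norms.} For positions $i\ne i'$ and complex functions $g_l$ with $|g_l|\le1$, define
\[
W_{uu'}=N^{1-K}\sum_{a:\,a_i=u,\ a_{i'}=u'}w_a\prod_{l\ne i,i'}g_l(a_l).
\]
We claim that, with probability $1-o(1)$,
\beq\label{op}
\|W\|_{2\to2}\le\kappa
\eeq
simultaneously for all admissible $E$ and all choices of the $g_l$.

First let the $g_l$ be indicator functions, and take nonempty $U,V\subset[N]$ with, say, $|U|\le|V|$. These data define a product set $X$ of scopes. The quantity $\alpha\,\one_U^{\mathsf T}W\one_V$ equals either $|A\cap X|-p|X|$ or $|E\cap X|$. We show that both are at most $C\alpha^{7/8}\sqrt{|U||V|}$ in modulus.

Suppose that $|U|\ge N\alpha^{-1/4}$. Chernoff's bound and a union bound over the $2^{KN}$ product sets give $\big||A\cap X|-p|X|\big|\le C\sqrt\alpha\,N$. Also $|E|\le N/\alpha$. These bounds suffice.

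Suppose instead that $|U|<N\alpha^{-1/4}$. Then
\[
p|X|\le\alpha|U||V|/N\le\alpha^{7/8}\sqrt{|U||V|}.
\]
Both $|A\cap X|$ and $|E\cap X|$ are at most the number of $a\in A$ with $a_i\in U$ and $a_{i'}\in V$. A binomial variable exceeds $k$ with probability at most $2^{-k}$ whenever $k$ is at least six times its mean. By a union bound over $U,V$ and the degree bound, this number is at most
\[
\min\big\{2\alpha|U|,\ 6\alpha|U||V|/N+10|V|\log N\big\}
\le\big(6\alpha^{7/8}+\sqrt{20\alpha\log N}\big)\sqrt{|U||V|}.
\]

To pass to general functions, split each into four nonnegative parts and integrate over level sets. For a nonnegative vector $f$, sorting its entries and applying Cauchy--Schwarz gives
\[
\int_0^\infty|\{f>k\}|^{1/2}\,dk\le\|f\|_2\sqrt{1+\log N}.
\]
Hence $\|W\|_{2\to2}\le C\alpha^{-1/8}\log N\le\kappa$, which proves (\ref{op}).

\emph{Part (a).} Root the tree at any vertex, and sum over labels from the leaves upwards. Each edge sends to its top vertex a message, which is a function of that vertex's label. By (\ref{row}), the supremum norm of the message is at most three times the product of the supremum norms of the functions at the other vertices of the edge.

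Let $m$ be the product of the messages reaching the root. Applying (\ref{op}) to one edge at the root gives $\|m\|_2\le\kappa C^s\sqrt N$. Since $\tau(T)=N^{-1}\sum_u\zeta_um(u)$, we get $|\tau(T)|\le\kappa C^s$. The gradient of $\tau(T)$ is the sum of $m/N$ over all choices of the root. Its norm is therefore at most $\kappa C^s/\sqrt N$ throughout the polydisc, which is convex.

\emph{Part (b).} Along a descending path of $\ell$ edges, use (\ref{op}) at each edge and bound all side messages in supremum norm. Passing from the supremum norm to the Euclidean norm and back costs a factor $\sqrt N$. Each such path therefore gains a factor $\sqrt N\kappa^\ell\le1/N$. The gains from edge-disjoint paths multiply. This gives the bound $C^sN^{-j}$ for a tree, even when each vertex carries its own weight function bounded by 6.

For a general connected diagram, fix the labels of the at most $r$ vertices at which identifications occur. There are at most $N^r$ choices. Impose these labels by indicator weights on the unfolding. The normalizations of the diagram and of its unfolding differ by a further factor $N^r$. This proves (b).

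\emph{Part (c).} Products of the $w^R_a$ over distinct edge sets are orthogonal. For a plain small tree this gives
\[
\Ex\,t(T)^2\le\frac{|\Aut T|}{(N)_v\,p^s}\le\frac{2\,s!}{N\alpha^s}\le\frac{2}{N\alpha}.
\]
By Chebyshev's inequality, (c) fails with probability at most $2d/(\alpha\kappa^2)=o(1)$. \qed

\section{Counting diagrams}\label{app:count}

The division of the edges into $R$ and $S$ contributes a factor $2^s$, which we absorb into the constants.

\emph{Trees with few long paths.} For each constant $B>0$ there is a constant $C_B$, depending also on $K$ and $\ell$, such that
\beq\label{trees}
\sum_{\tilde T}\frac{B^s}{|\Aut\tilde T|}\le C_B^{\,j+1}.
\eeq
Here the sum is over all types of rooted trees with a given value of $j$.

To see this, mark the $\ell j$ edges of a maximum family of disjoint descending paths. No unmarked descending path of length $\ell$ remains. Consider all marked rooted trees with the latter property, and give each the weight $B^s\epsilon^{\#\text{marks}}/|\Aut|$. For $0\le k<\ell$, let $G_k$ be the total weight of those in which every unmarked path from the root has length at most $k$. With $G_{-1}=0$, the exponential formula gives
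\[
G_k=\exp\big[KB\,(G_{k-1}^{K-1}+\epsilon\,G_{\ell-1}^{K-1})\big].
\]
Let $\bar G$ be the result of $\ell$ iterations of $g\mapsto\exp(1+KBg^{K-1})$, starting from zero. Choose $\epsilon>0$ with $KB\epsilon\bar G^{K-1}\le1$. Restricting to trees of bounded height and using induction on the height, we get $G_{\ell-1}\le\bar G$. So the left side of (\ref{trees}) is at most $\bar G\epsilon^{-\ell j}$.

\emph{Identifications.} A rooted tree $\tilde T$ with $s$ edges has at most $N^v(Ks)^{2r}/r!$ maps to $[N]$ with $r$ identifications. Every diagram that unfolds to $\tilde T$ arises from at least $|\Aut\tilde T|$ of these maps. Since $\mu^sN^v=\beta^sN^{1-r}$, the sum of $\mu^s$ over these diagrams is at most
\beq\label{ident}
\frac{\beta^s}{|\Aut\tilde T|}\ N^{1-r}\ \frac{(Ks)^{2r}}{r!}.
\eeq
For $s\le D$, the last factor is at most $e^{Ks}\min\{(KD)^r,(2r)!\}$. Combining this with (\ref{trees}), and enlarging $C_B$, we find that the connected diagrams with given $j,r$ and with $s\le D$ satisfy
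\beq\label{master}
\sum_T(B\mu)^s\le C_B^{\,j+1}\,N\,\min\big\{(K/\alpha)^r,\ (2r)!\,N^{-r}\big\}.
\eeq

\emph{Proof of Lemma \ref{count}.} For long diagrams $N^{2r-j}\le N^{-2-j/2}$. Summing (\ref{master}) over $j$ and $r$ gives $O(1/N)$.

Residual diagrams have $j\le4r+3$. Those with $r\ge6/\delta$ contribute $o(1)$, by the first bound in (\ref{master}). Those with $1\le r<6/\delta$ contribute $O(1)$, by the second bound.

The remaining residual diagrams are trees with $j\le3$ and $s>s_0$. Apply (\ref{master}) with $B$ replaced by $Be^{2/\gamma^3}$. For $s>s_0$ the extra factor $e^{2s/\gamma^3}$ is at least $N^2$, so these trees contribute $O(1/N)$. \qed

\emph{Regularity of $H$.} The bound on $|H|$ follows from Chernoff's inequality. For each plain small type, the sum $\sum\Psi_T$ has second moment at most $NC^{s_0}$. Markov's inequality gives the second condition in (\ref{regular}).

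For the first condition, let $H^+$ be the union of $H$ and an independent copy of it. Let $X_u$ count the trees in $H^+$ that contain $u$ and have at most $s_0$ edges. The sum to be bounded is at most $4^{s_0}\,\Ex[X_u\mid H]$.

By (\ref{ident}) and symmetry, for $s=O(\log N)$ the expected number of connected sets of $s$ edges of $H^+$ through $u$ is at most $C^s$. The union of $n$ trees counted by $X_u$ is such a set, with $s\le ns_0$. Each set is the union of at most $2^{n^2s_0}$ ordered $n$-tuples of trees. Hence, for fixed $n$,
\[
\Ex X_u^n\le(C2^n)^{ns_0}.
\]
Take $n=\lceil\gamma^{-3/2}\rceil$. By the inequalities of Jensen and Markov, with probability at least $1-1/N$ the sum is, for every $u$, at most
\[
N^{2/n}(C2^n)^{s_0}=N^{O(\gamma^{3/2})}\le\rho^{-1/2}.
\]

\section{Positivity and sampling of the noise laws}\label{app:noise}

We prove Lemma \ref{noise}.

\emph{Part (a).} Put $f(0)=(1-2\nu)/(2-2\nu)$ and $f(1)=-(1-2\nu)/(2\nu)$. Under $P_\nu$, the mean of $f(y_a)$ is zero and the mean of $f(y_a)(-1)^{y_a}$ is $1-2\nu$. Also $|f|\le1/\eta_1$. Comparing Fourier coefficients gives
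\beq\label{secondgas}
\Pi_{\nu,u}(y)=P_\nu(y)\sum_\Gamma\ \prod_{I\in\Gamma}\big(e^{u(I)}-1\big)\prod_{a\in\bigcup\Gamma}f(y_a),
\eeq
where $\Gamma$ ranges over all families of distinct nonempty subsets of $H$. The sum is a partition function. Its polymers are the families $\Gamma$ that are connected by overlaps, each supported on $\bigcup\Gamma$.

Let $k(I)=2|u(I)|\,(e^{3/2}/\eta_1)^{|I|}$. The assumption $\|u\|\le1/2$ gives $\sum_{I\ni a}k(I)e^{|I|/2}\le1/2$ for every $a$. Let $X_n$ be the maximum over $a$ of the sum of $\prod_{I\in\Gamma}k(I)$, taken over connected families with at most $n$ members that cover $a$.

Remove from such a family one member $I$ containing $a$. What remains splits into connected families with disjoint supports, each of which meets $I$. Therefore
\[
X_{n+1}\le\max_a\sum_{I\ni a}k(I)(1+X_n)^{|I|},
\]
and $X_n\le1/2$ by induction. This verifies (\ref{KP1}) with $\Lambda=e$. The weights are real, so (\ref{secondgas}) is positive. Its total mass is one, by (\ref{fourier}) with $S=\emptyset$.

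\emph{Part (b).} Differentiating in $u(I)$ multiplies the Fourier coefficient at $S$ by $\one\{I\subset S\}$. This is convolution with $(\delta_0-\delta_1)/2$ in each coordinate of $I$, an operation of $\ell^1$ norm one. By (a), every measure along the segment from $u$ to $u'$ has $\ell^1$ norm one. Integrating along the segment gives
\[
\|\Pi_{\nu,u}-\Pi_{\nu,u'}\|_1\le\sum_I|u(I)-u'(I)|\le|H|\,\|u-u'\|.
\]

\emph{Part (c).} The marginal of $\Pi_{\nu,u}$ on $S\subset H$ is given by (\ref{secondgas}), restricted to polymers supported in $S$. Group the clusters by their supports. The logarithm of the ratio of this marginal to $P_\nu$ then takes the form $\sum_{I\subset S}c_I(y_I)$, where by (\ref{KP2})
\[
\sum_{I\ni a}|c_I(y_I)|\,e^{|I|}\le\tfrac12 .
\]
Dropping the terms with $|I|>3\log N$ changes the logarithm by $O(N^{-2})$.

Each remaining $c_I$ is obtained by inclusion-exclusion from the marginals on the subsets of $I$. These marginals are found by Fourier inversion of (\ref{fourier}). They are at least $N^{-O(1)}$, so the stated accuracy suffices.

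Thus every marginal can be computed with relative error $O(N^{-2})$ in quasi-polynomial time. Sampling the bits one at a time gives a total variation error $O(1/N)$. \qed

\begin{thebibliography}{99}

\bibitem{Fe02} U. Feige, \emph{Relations between average case complexity and approximation complexity}, STOC 2002.

\bibitem{RRS17} P. Raghavendra, S. Rao and T. Schramm, \emph{Strongly refuting random CSPs below the spectral threshold}, STOC 2017.

\bibitem{KMOW17} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer, \emph{Sum of squares lower bounds for refuting any CSP}, STOC 2017.

\bibitem{AMZ} F. Altarelli, R. Monasson and F. Zamponi, \emph{Can rare SAT formulas be easily recognized? On the efficiency of message passing algorithms for $K$-SAT at large clause-to-variable ratios}, J. Phys. A \textbf{40}, 867 (2007).

\bibitem{CKV07} A. Coja-Oghlan, M. Krivelevich and D. Vilenchik, \emph{Why almost all satisfiable $k$-CNF formulas are easy}, Analysis of Algorithms (AofA) 2007.

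\bibitem{Al03} M. Alekhnovich, \emph{More on average case vs approximation complexity}, FOCS 2003.

\bibitem{Ba26} K. Bangachev, \emph{A short note on algorithms for the noisy $k$-XOR problem}, arXiv:2610.27147.

\bibitem{FGKP09} V. Feldman, P. Gopalan, S. Khot and A. K. Ponnuswami, \emph{On agnostic learning of parities, monomials, and halfspaces}, SIAM J. Comput. \textbf{39}, 606 (2009).

\bibitem{BLVW19} Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan and D. Wichs, \emph{Worst-case hardness for LPN and cryptographic hashing via code smoothing}, Eurocrypt 2019.

\bibitem{AGNTV26} D. Aggarwal, R. Gupta, H. H. Nguyen, K. Z. Tan and P. N. Vasudevan, \emph{Towards worst-case hardness for low-noise LPN}, arXiv:2606.05834.

\bibitem{BV25} G. Blanc and G. Valiant, \emph{Adaptive and oblivious statistical adversaries are equivalent}, STOC 2025.

\bibitem{BSV19} A. Bogdanov, M. Sabin and P. N. Vasudevan, \emph{XOR codes and sparse learning parity with noise}, SODA 2019.

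\bibitem{BBTV24} K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan, \emph{Near-optimal time-sparsity trade-offs for solving noisy linear equations}, arXiv:2411.12512.

\bibitem{AGL26} D. Aggarwal, R. Gupta and Li Zeyong, \emph{Hardness amplification for (sparse) LPN}, arXiv:2605.10056.

\bibitem{Ja94} S. Janson, \emph{Orthogonal decompositions and functional limit theorems for random graph statistics}, Mem. Amer. Math. Soc. \textbf{111}, no. 534 (1994).

\bibitem{KP86} R. Koteck\'y and D. Preiss, \emph{Cluster expansion for abstract polymer models}, Commun. Math. Phys. \textbf{103}, 491 (1986).

\bibitem{Ba16} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions} (Springer, 2016).

\bibitem{HPR20} T. Helmuth, W. Perkins and G. Regts, \emph{Algorithmic Pirogov--Sinai theory}, Probab. Theory Relat. Fields \textbf{176}, 851 (2020).

\bibitem{Gl10} D. G. Glynn, \emph{The permanent of a square matrix}, European J. Combin. \textbf{31}, 1887 (2010).

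\bibitem{Yao82} A. C. Yao, \emph{Theory and applications of trapdoor functions}, FOCS 1982. For a proof see O. Goldreich, \emph{Foundations of Cryptography I} (Cambridge University Press, 2001), Section 2.3.

\bibitem{AOW15} S. R. Allen, R. O'Donnell and D. Witmer, \emph{How to refute a random CSP}, FOCS 2015.

\bibitem{GKM22} V. Guruswami, P. K. Kothari and P. Manohar, \emph{Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random}, STOC 2022.

\end{thebibliography}

\end{document}
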